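\documentclass[11pt]{article}
\usepackage{natbib,amsthm,amssymb,amsmath,times}
\usepackage[margin=1in]{geometry}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\title{\textbf{Optimal rate exponents for Bayesian recovery of an analytic higher order differential equation from one noisy transient}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A regression function may be known to solve an autonomous differential equation of order $q\ge2$ whose form is unknown. We ask how well the equation can be learned, including at states never visited, from $n$ noisy values of one solution. We assume that the right hand side is analytic with a known bound on a complex domain, and that the solution tends to a stable equilibrium or a stable limit cycle under generic nonresonance and excitation conditions. On any fixed time window, the posterior under a suitable prior contracts at the rate $\exp\{-c(\log n)^\kappa\}$ in the first case. Here $1/\kappa=q+(q-1)\pi/(\pi-2\phi)$, and $\phi$ is the largest angle between a characteristic root and the negative real axis. In the second case the rate is $\exp\{-c(\log\log n)^{1/(q-1)}\}$. We prove local lower bounds that match up to the value of $c$ whenever the linearizing coordinates extend boundedly to the domain. This covers linear true equations, and polynomial ones on thin domains around part of the basin of attraction. Under the same conditions we find the rates for windows of length up to $\log n$, and for the coefficients of the equation at the attractor.
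\end{abstract}

\section{Introduction}
Suppose that $n$ observations follow the regression model $Y=f(X)+\varepsilon$ with $X\in[0,T]$, and that $f$ solves the $q^{th}$ order ordinary differential equation (ODE)
\begin{equation}\label{ode}
f^{(q)}(t)=H\big(f(t),f^{(1)}(t),\ldots,f^{(q-1)}(t)\big).
\end{equation}
Two familiar cases are the damped oscillator $f''+2\zeta\omega_0f'+\omega_0^2f=0$, which models the return of blood glucose to its baseline, and the van der Pol oscillator $f''-\vartheta(1-f^2)f'+f=0$. When $H$ is known up to finitely many parameters, \citet{bg15} proved Bernstein--von Mises theorems with rate $n^{-1/2}$, building on their first order results \citep{bg14a,bg14b}. That rate does not depend on $q$. However, a parametric form for $H$ is usually an idealization, and one would like to know what the same experiment says about $H$ itself. Here the order matters. For $q=1$ a nonconstant solution sweeps out an interval of states. For $q\geq2$ it traces only a curve in the $q$-dimensional domain of $H$.

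Nonparametric rates for smooth vector fields were obtained by \citet{sch}, \citet{ss} and \citet{hen}. They concern regions covered by the observed trajectories, since smoothness gives no information elsewhere. An analytic equation is identifiable exactly when the trajectory is a set of uniqueness for analytic functions \citep{scholl}. \citet{shu} verified this for chaotic attractors of large dimension and proved stability over long windows under mixing assumptions. They also noted that a linear planar spiral is a set of uniqueness (their Example 4.4). \citet{bou} studied identification from a single experiment with a given dictionary of terms. As far as we know, no rates are available for an unknown analytic equation observed along one nonchaotic solution.

We determine these rates, up to a constant in the exponent, for solutions that tend to a stable equilibrium or limit cycle. The upper bounds need two generic conditions, (A1) and (A2) below. The lower bounds also need a condition (A3) on the domain of analyticity. Under these conditions, for fixed $T$, the best accuracy for $H$ on a full-dimensional set of states is $e^{-\delta_n}$, where
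\begin{equation}\label{intro}
\delta_n\asymp(\log n)^{1/\{q+(q-1)a\}}\ \text{ for an equilibrium},\qquad
\delta_n\asymp(\log\log n)^{1/(q-1)}\ \text{ for a limit cycle}.
\end{equation}
The number $a\geq1$ is determined by the angles of the characteristic roots. For the damped oscillator with $0<\zeta<1$ it equals $\pi/(2\arcsin\zeta)$, so the exponent varies continuously with the damping ratio. One posterior distribution attains all these rates with no knowledge of the attractor, and the observed arc need not come near the attractor.

The first exponent can be understood as follows. Along the solution, the terms of $H$ up to degree $L$ produce about $L^q$ exponentials. Separating them takes about $L^{q-1}$ units of time and $L^q$ correct digits. The data supply about $\log n$ digits, of which a fraction $t^{-a}$ survives analytic continuation to time $t$. Hence $\log n\asymp L^{q+(q-1)a}$. Most of our work goes into showing that no method does better. To this end we construct perturbations of $H$ that are almost invisible along the solution.

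Several tools are borrowed. The expansion in exponentials is the Koopman mode expansion \citep{mez}. The loss of digits in one-variable analytic continuation is quantified by \citet{dt} and \citet{tre}. Isolating an exponential by a difference operator goes back to Prony and to \citet{tur}. The products in our lower bound resemble the biorthogonal families of \citet{fr} and the canonical products with zeros on rays in \citet{lev}. The reduction to a modulus of continuity follows \citet{dl}, and optimality at an individual truth is in the spirit of \citet{cl}.

Section \ref{s2} collects notations and classical facts, and Section \ref{s3} reviews linearization. Sections \ref{s4} and \ref{s5} specify the model and the procedures. The results are stated in Section \ref{s6}, applied to the two oscillators in Section \ref{s7}, and proved in Section \ref{s8}.

\section{Notations and preliminaries}\label{s2}
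Let $\mathbb N=\{0,1,\ldots\}$. For an integer vector $k$ we write $|k|=\sum|k_j|$, $k\cdot\lambda=\sum k_j\lambda_j$ and $w^k=\prod w_j^{k_j}$. The partial derivative of order $r\in\mathbb N^q$ is $\partial^r$. We put $\|G\|_A=\sup_A|G|$, and $\|\cdot\|_{TV}$ is the total variation distance. The positive constants $c,C$ may change from line to line. They may depend on the fixed ingredients of the problem, including the true equation and solution, but not on $n$, $T$ or the accuracy level $\Lambda$ introduced below. We write $x\asymp y$ for $cy\le x\le Cy$.

We use three classical facts.
\begin{itemize}
\item[(F1)] If $g$ is holomorphic with $|g|\le1$ in the right half-plane and $|g|\le\epsilon\le1$ on $(0,v]$, then $|g(u)|\le\epsilon^{2v/(\pi u)}$ for real $u\ge v$.
\item[(F2)] Let $\Omega\subset\mathbb C^d$ be open and connected, let $A\subset\Omega\cap\mathbb R^d$ have nonempty interior in $\mathbb R^d$, and let $A'\subset\Omega$ be compact. There is $s>0$ such that $\|G\|_{A'}\le\|G\|_A^s$ for all holomorphic $G$ with $\|G\|_\Omega\le1$.
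\item[(F3)] If $\nu_0,\ldots,\nu_N$ are distinct with $\re\nu_i\geq0$, and $W(u)=\prod_i(u-\nu_i)$, then $|\sum_ie^{-\nu_it}/W'(\nu_i)|\le t^N/N!$ for $t\ge0$.
\end{itemize}
The first is the two-constants theorem \citep[Section 4.3]{ran}, since the slit has harmonic measure $(2/\pi)\arcsin(v/u)$ at $u$. The second follows by applying that theorem in each variable and then along a chain of balls. The third follows from the Hermite--Genocchi formula for divided differences.

\section{Preliminaries of linearization for higher order ODE}\label{s3}
The state of \eqref{ode} is $z=(f,f^{(1)},\ldots,f^{(q-1)})$. Consider an analytic right hand side $H_0$ with flow $\varphi_t$, and a real trajectory $z_0(t)$ that converges to a set $\Gamma$ as $t\to\infty$. We treat two cases.
\begin{itemize}
\item[(S)] $\Gamma$ is an equilibrium with characteristic roots $-\lambda_1,\ldots,-\lambda_q$, where $\re\lambda_j>0$. We put
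\[
\phi=\max_j|\arg\lambda_j|\in[0,\pi/2),\qquad a=\frac{\pi}{\pi-2\phi},
\]
and number the roots so that $\arg\lambda_1=\phi$.
\item[(C)] $\Gamma$ is a periodic orbit of least period $\tau$ with nontrivial Floquet multipliers $e^{-\lambda_2\tau},\ldots,e^{-\lambda_q\tau}$, where $\re\lambda_j>0$. We put $\lambda_1=2\pi i/\tau$ and $\phi=\pi/2$.
\end{itemize}
In both cases we assume the following weak nonresonance condition.
\begin{itemize}
\item[(A1)] $|k\cdot\lambda|\ge e^{-C|k|}$ for all nonzero $k\in\mathbb Z^q$.
\end{itemize}
By the Borel--Cantelli lemma, it holds for almost every choice of the roots or multipliers.

Under (A1) there is a biholomorphic map $\Phi=(\Phi_1,\ldots,\Phi_q)$ on a complex neighborhood of $\Gamma$ such that
\begin{equation}\label{lin}
\Phi_j(\varphi_t(z))=e^{-\lambda_jt}\Phi_j(z).
\end{equation}
In case (S) this is Poincar\'e's linearization theorem \citep[Section 5]{iy}, and $\Phi(\Gamma)=0$.

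In case (C), Poincar\'e's theorem for contracting maps gives a parametrized transversal on which the return map is $w\mapsto B_\tau w$, where $B_t=\mathrm{diag}(e^{-\lambda_2t},\ldots,e^{-\lambda_qt})$. Let the return time be $\tau+u(w)$. Moving each point along the flow for time $\sum_{m\ge0}u(B_{m\tau}w)$ gives a transversal $\chi$ with $\varphi_\tau(\chi(w))=\chi(B_\tau w)$. Then $\Phi^{-1}(e^{-\lambda_1s},w)=\varphi_s(\chi(B_{-s}w))$ is well defined and yields \eqref{lin}. Here $\Phi(\Gamma)=\{|w_1|=1\}\times\{0\}$. Also $|\Phi_1|=1$ at real points near $\Gamma$, because $|\Phi_1|$ is constant along trajectories.

Our second condition says that the solution excites every mode. It holds for almost every initial state in the basin of attraction.
\begin{itemize}
\item[(A2)] $\Phi_j(z_0(t))\ne0$ for all $j$ and all large $t$.
\end{itemize}

\section{Model description and prior specification}\label{s4}
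Let $q\ge2$. Fix a bounded connected open set $U\subset\mathbb C^q$ that is invariant under conjugation, a compact set $D\subset U\cap\mathbb R^q$, and $M>0$. Let $\mathcal H$ be the class of holomorphic functions $H$ on $U$ that are real at real points and satisfy $\|H\|_U\le M$. The parameter is $\theta=(H,\xi)\in\mathcal H\times D$, where $\xi$ is the initial state. The corresponding solution and trajectory are $f_\theta$ and $z_\theta$.

The window length $T=T_n$ satisfies $1\le T\le\log n$. Since the unit of time is arbitrary, this includes every fixed window. The parameter space $\Theta_n$ consists of those $\theta$ for which $z_\theta(t)\in D$ on $[0,T]$. We observe
\[
Y_i=f_\theta(X_i)+\varepsilon_i,\qquad i=1,\ldots,n,
\]
where the $X_i$ are uniform on $[0,T]$, the $\varepsilon_i$ are $N(0,\sigma_0^2)$, and all are independent. The law of the sample is $P_\theta$.

The true parameter is $\theta_0=(H_0,\xi_0)$ with $\|H_0\|_U<M$. Its trajectory $z_0$ falls under (S) or (C), and the closure of $\{z_0(t):t\ge0\}$ lies in the interior of $D$. For the lower bounds only, we also assume the following.
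\begin{itemize}
\item[(A3)] The functions $\Phi_1,\ldots,\Phi_q$, and $1/\Phi_1$ in case (C), extend to bounded holomorphic functions on $U$.
\end{itemize}
If $H_0$ is linear, so is $\Phi$, and (A3) holds for every $U$. If $H_0$ is entire and $D$ is a connected subset of the basin of $\Gamma$, then (A3) holds for every sufficiently thin neighborhood $U$ of $D$. Indeed, $e^{\lambda_jt}\Phi_j\circ\varphi_t$ with a large fixed $t$ is the required extension.

The error variance receives an inverse gamma prior with parameters $a_0,b_0$. Independently, $\theta$ receives a prior $\Pi$ on $\mathcal H\times D$ such that
\begin{equation}\label{prior}
-\log\Pi\big(\|H-H_0\|_D\le\epsilon,\ \|\xi-\xi_0\|\le\epsilon\big)=O(\epsilon^{-s})\quad\text{as }\epsilon\to0,\text{ for every }s>0.
\end{equation}
A single prior can satisfy \eqref{prior} for all true parameters. By Cauchy's estimates, $\mathcal H$ is bounded in every $C^m$ norm near $D$, so its $\epsilon$-entropy for $\|\cdot\|_D$ is $O(\epsilon^{-s})$ for every $s>0$. It therefore suffices to mix the uniform distributions on minimal $2^{-j}$-nets with weights $2^{-j}$, $j\geq1$, and to take $\xi$ independent and uniform on $D$.

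\section{Methodology}\label{s5}
\subsection{Runge--Kutta posterior}
As in the Runge--Kutta sieve method of \citet{bg15}, we use a numerical solution $\tilde f_\theta$ in the likelihood. We require only that it be measurable and that $\|\tilde f_\theta-f_\theta\|_{[0,T]}\le n^{-1/2}$ on $\Theta_n$. Since $T\le\log n$, a Runge--Kutta scheme with polynomially many grid points achieves this. Let $Q_n(\theta)=n^{-1}\sum_i\{Y_i-\tilde f_\theta(X_i)\}^2$. Integrating out the variance gives the posterior
\begin{equation}\label{post}
d\Pi_n(\theta)\propto\{2b_0/n+Q_n(\theta)\}^{-n/2-a_0}\,1\{\theta\in\Theta_n\}\,d\Pi(\theta).
\end{equation}

\subsection{Confidence set}
We accompany the posterior by the set
\[
\mathcal C_n=\Big\{H:\ Q_n(H,\xi)\le\inf_{\Theta_n}Q_n+2n^{-1/3}\text{ for some }\xi\text{ with }(H,\xi)\in\Theta_n\Big\}.
\]
Neither procedure uses $\Gamma$, $\lambda$ or $\Phi$.

\section{Main results}\label{s6}
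Fix a compact set $E\subset U\cap\mathbb R^q$ with nonempty interior in $\mathbb R^q$, and fix $r\in\mathbb N^q$. We measure an error $G=H-H_0$ in two ways. The first is $\|G\|_E$, where $E$ need not meet the trajectory. The second is $\|\partial^rG\|_\Gamma$, which in case (S) is the error in a Taylor coefficient at the equilibrium, up to a constant factor. Define
\[
R(\Lambda,T)=\begin{cases}
\min\big\{(T^a\Lambda)^{1/\{q+(q-1)a\}},\ \Lambda^{1/q}\big\}&\text{in case (S)},\\[2pt]
\min\big\{(T+\log\Lambda)^{1/(q-1)},\ \Lambda^{1/q}\big\}&\text{in case (C)},
\end{cases}
\qquad R_n=R(\log n,T_n).
\]

\subsection{Stability}
Let $\mathcal G(\Lambda,T)$ be the set of holomorphic functions $G$ on $U$, real at real points, such that $\|G\|_U\le1$ and $|G(z_0(t))|\le e^{-\Lambda}$ for $0\le t\le T$.

\begin{theorem}\label{t1}
Assume (A1) and (A2). There are $c,C,\Lambda_0>0$ such that the following hold for all $\Lambda\ge\Lambda_0$ and $T\ge1$, with $R=R(\Lambda,T)$ and $\mathcal G=\mathcal G(\Lambda,T)$.
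\begin{itemize}
\item[(i)] $\sup_{G\in\mathcal G}\|G\|_E\le e^{-cR}$ and $\sup_{G\in\mathcal G}\|\partial^rG\|_\Gamma\le e^{-cR^q}$.
\item[(ii)] If (A3) also holds, then $\sup_{G\in\mathcal G}\|G\|_E\ge e^{-CR}$ and $\sup_{G\in\mathcal G}\|\partial^rG\|_\Gamma\ge e^{-CR^q}$.
\end{itemize}
\end{theorem}

\subsection{Posterior contraction and coverage}
\begin{theorem}\label{t2}
The set $\mathcal C_n$ has uniform coverage, that is, $\inf_{\theta=(H,\xi)\in\Theta_n}P_\theta(H\in\mathcal C_n)\to1$. Under (A1), (A2) and \eqref{prior}, there is $c>0$ such that the set
\[
\mathcal B_n=\big\{H:\ \|H-H_0\|_E\le e^{-cR_n},\ \|\partial^r(H-H_0)\|_\Gamma\le e^{-cR_n^q}\big\}
\]
satisfies $\Pi_n(H\in\mathcal B_n)\to1$ in $P_{\theta_0}$-probability and $P_{\theta_0}(\mathcal C_n\subset\mathcal B_n)\to1$.
\end{theorem}

\subsection{Optimality}
The next result is a lower bound at each individual true equation.

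\begin{theorem}\label{t3}
Assume (A1)--(A3). Let $(\|G\|_*,\Delta_n)$ denote either $(\|G\|_E,e^{-CR_n})$ or $(\|\partial^rG\|_\Gamma,e^{-CR_n^q})$, with $C$ sufficiently large. For large $n$ there are $\theta_n=(H_n,\xi_0)\in\Theta_n$ such that
\[
\|H_n-H_0\|_U\to0,\qquad\|P_{\theta_n}-P_{\theta_0}\|_{TV}\to0,\qquad\|H_n-H_0\|_*\ge2\Delta_n.
\]
Consequently every estimator $\hat H_n$ satisfies
\[
\liminf_{n\to\infty}\ \max_{\theta=(H,\xi)\in\{\theta_0,\theta_n\}}P_\theta\big(\|\hat H_n-H\|_*\ge\Delta_n\big)\ge1/2.
\]
Moreover, every confidence set with coverage at least $1-\gamma-o(1)$ uniformly over $\Theta_n$ has $\|\cdot\|_*$-diameter at least $\Delta_n$ with $P_{\theta_0}$-probability at least $1-2\gamma-o(1)$.
\end{theorem}

Theorems \ref{t2} and \ref{t3} together give the following.

\begin{corollary}\label{cor}
Assume (A1)--(A3), and let $e^{-\delta_n}$ be the $\|\cdot\|_E$-diameter of $\mathcal C_n$. With $P_{\theta_0}$-probability tending to one, $\delta_n\asymp R_n$. In particular, \eqref{intro} holds for fixed $T$. If $(\log n)^{1-1/q}\le T\le\log n$, then $\delta_n\asymp(\log n)^{1/q}$ for both kinds of attractor.
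\end{corollary}

\begin{remark}
A two-step method attains the same rates without solving the ODE. Suppose that a spline estimate or posterior draw $\hat f$, with state $\hat z$, is within $n^{-c}$ of $f_{\theta_0}$ in $C^q[0,T]$. Let $\hat H$ minimize $\|\hat f^{(q)}-H(\hat z)\|_{[0,T]}$ over $\mathcal H$. Comparison with $H_0$ shows that $\hat H-H_0=O(n^{-c})$ along the true arc, so Theorem \ref{t1}(i) applies.
\end{remark}

\begin{remark}
For $q=1$ and a nonconstant solution, (F2) replaces Theorem \ref{t1}(i) and gives a polynomial rate. For $q\ge2$ and fixed $T$, a polynomial rate on $E$ is impossible even without (A1)--(A3). Put $N=\binom{L+q}{q}-1$. There is a polynomial $G$ of degree at most $L$, with $\|G\|_U=1$, such that $G\circ z_0$ vanishes at the $N$ Chebyshev nodes of $[0,T]$. Since $G\circ z_0$ is bounded by one on a fixed Bernstein ellipse, it is at most $Ce^{-cN}$ on $[0,T]$. On the other hand, $\|G\|_E\ge e^{-CL}$ by the Bernstein--Walsh inequality. The proof of Theorem \ref{t3} then gives the lower bound $\exp\{-C(\log n)^{1/q}\}$.
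\end{remark}

\section{Examples}\label{s7}
First let the true equation be the damped oscillator with $0<\zeta<1$, and let the solution be nonzero. The two roots are linearly independent over $\mathbb R$ and we may take $\Phi_2=\overline{\Phi_1}$ at real points. Hence (A1)--(A3) hold for every $U$. Since $\cos\phi=\zeta$, on a fixed window
\[
R_n\asymp(\log n)^\kappa,\qquad\kappa=\frac{2\arcsin\zeta}{\pi+4\arcsin\zeta}.
\]
The exponent increases from $0$ to $1/3$ as $\zeta$ goes from $0$ to $1$. The coefficients $(\omega_0^2,2\zeta\omega_0)=-\nabla H(0)$ can be estimated at rate $n^{-1/2}$ when the equation is known to be linear. Once an arbitrarily small analytic nonlinearity is allowed, their best rate lies between $\exp\{-C(\log n)^{2\kappa}\}$ and $\exp\{-c(\log n)^{2\kappa}\}$. A window of length $\sqrt{\log n}$ restores a polynomial rate for them, and no window of smaller order does.

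Next consider the van der Pol equation with $\vartheta>0$. Its limit cycle is hyperbolic and attracts every nonzero solution. Conditions (A1) and (A2) hold for every nonzero solution that is not on the cycle. If $D$ is an annulus avoiding the origin and $U$ is a thin neighborhood of $D$, then (A3) holds as well. On a fixed window, the best rate for $H$ then lies between two negative powers of $\log n$.

This example also shows that (A3) cannot simply be dropped. Let $\vartheta=1$, let a nonzero solution start inside the cycle, and let the interior of $D$ contain the closed region bounded by the cycle. In reversed time the solution tends to the origin, with $\phi=\pi/3$. For fixed $T$, Theorem \ref{t1}(i) applied in reversed time gives the faster rate $\exp\{-c(\log n)^{1/5}\}$.

\section{Proofs}\label{s8}
We begin with a bound on small divisors.

\begin{lemma}\label{small}
Under (A1), $\sum_{0<|k|\le L}\log^+(L/|k\cdot\lambda|)\le CL^q$ for all $L\ge1$, the sum being over $k\in\mathbb Z^q$.
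\end{lemma}

\begin{proof}
Fix $(k_2,\ldots,k_q)$, for which there are at most $(2L+1)^{q-1}$ choices. The numbers $k\cdot\lambda$ then lie in an arithmetic progression with step $\lambda_1$. The smallest modulus is at least $e^{-CL}$, and the $(m+1)^{th}$ smallest is at least $m|\lambda_1|/2$. Their contribution is thus at most $CL+\sum_{m\ge1}\log^+\{2L/(m|\lambda_1|)\}\le CL$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(i)]
Call $\Phi_j$ decaying if $\re\lambda_j>0$. There are $p=q$ such coordinates in case (S) and $p=q-1$ in case (C). For $\alpha\in\mathbb N^p$ let $\mu_\alpha=\sum\alpha_j\lambda_j$, summed over these coordinates, and let $\rho$ be the least of their $\re\lambda_j$.

Fix a large $t_0$. By (A2) we may rescale the coordinates so that $\Phi_j(z_0(t_0))=1$ for all $j$. If $t_0$ is large enough, $\Phi^{-1}$ is then defined, with values in $U$, on the polydisc of radius $2$ in the decaying coordinates, times an annulus around $|w_1|=1$ in case (C). Expanding $G\circ\Phi^{-1}$ in the decaying coordinates gives
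\begin{equation}\label{series}
g(t):=G(z_0(t_0+t))=\sum_{\alpha\in\mathbb N^p}c_\alpha(t)e^{-\mu_\alpha t},\qquad|c_\alpha(t)|\le2^{-|\alpha|},\quad t\geq0.
\end{equation}
In case (S) the $c_\alpha$ are constants. In case (C) they are $\tau$-periodic, and are holomorphic and bounded by one in a fixed strip around the real axis.

\emph{Step 1: continuation in time.} The function $g$ is holomorphic and bounded by one in a fixed complex neighborhood of $[-t_0,1]$, and $|g|\le e^{-\Lambda}$ on $[-t_0,T-t_0]$. By (F2), $|g|\le e^{-c\Lambda}$ on $[0,T']$, where $T'=\max(T-t_0,1)$.

In case (S), $g$ is also holomorphic and bounded by one in the sector $|\arg t|<\pi/2-\phi$, which $t\mapsto t^a$ maps onto the right half-plane. In case (C) the same is true of a half-strip $\{\re t>0,\ |\operatorname{Im}t|<v\}$ and the map $t\mapsto\sinh\{\pi t/(2v)\}$. Hence (F1) gives, for $t>0$,
\[
\log|g(t)|\le-c\Lambda\,\omega(t),\qquad
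\omega(t)=\begin{cases}\min\{1,(T/t)^a\}&\text{in case (S)},\\ \min\{1,e^{-C(t-T)}\}&\text{in case (C)}.\end{cases}
\]

Let $L=\lfloor\delta R\rfloor$. We claim that for any constants $A_1,A_2$, if $\delta$ is small enough and $\Lambda$ is large, then
\begin{equation}\label{cont}
|g(t)|\le e^{-A_2L^q}\quad\text{for }0\le t\le A_1L^{q-1}.
\end{equation}
In case (S) this follows from $\Lambda\ge R^q$ and $\Lambda T^a\ge R^{q+(q-1)a}$. In case (C) we have $A_1L^{q-1}\le A_1\delta^{q-1}(T+\log\Lambda)$. If $T\ge\log\Lambda$, then $\omega=1$ on this interval and we use $\Lambda\ge R^q$. Otherwise $\omega\ge\Lambda^{-1/2}$ on it, while $L^q\le(2\log\Lambda)^2$. This proves \eqref{cont}.

\emph{Step 2: isolating one coefficient.} Let $I=\{\beta\in\mathbb N^p:|\beta|\le L\}$, which has $N\le CL^p$ elements. Put $h=1/(L\max_j|\lambda_j|)$ in case (S) and $h=\tau$ in case (C). In both cases $Nh\le CL^{q-1}$ and the coefficients in \eqref{series} are $h$-periodic. For $\alpha\in I$ define
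\[
V(u)=\prod_{\beta\in I\setminus\{\alpha\}}(u-e^{-\mu_\beta h})=\sum_{m<N}V_mu^m,\qquad\text{so that}\quad\sum_m|V_m|\le2^N.
\]
We have $|V(e^{-\mu_\alpha h})|\ge e^{-CL^q}$. Indeed, in case (S) each factor has modulus at least $c|\mu_\alpha-\mu_\beta|/L$, and Lemma \ref{small} applies. In case (C) there are at most $CL^{q-1}$ factors. Each has modulus at least $e^{-CL}\min\{1,\mathrm{dist}(\mu_\alpha-\mu_\beta,\mathbb Z\lambda_1)\}$, which is at least $e^{-CL}$ by (A1) after enlarging $C$.

By \eqref{series},
\[
\sum_mV_m\,g(t+mh)=c_\alpha(t)e^{-\mu_\alpha t}V(e^{-\mu_\alpha h})+\sum_{|\beta|>L}c_\beta(t)e^{-\mu_\beta t}V(e^{-\mu_\beta h}),
\]
and the last sum has modulus at most $2^{N+q}e^{-\rho Lt}$. Let $c_1=\rho/(2\max_j|\lambda_j|)$. For $|\alpha|\le c_1L$ we have $\re\mu_\alpha\le\rho L/2$, and so
\[
|c_\alpha(t)|\le e^{C_1L^q+\rho Lt/2}\big(\|g\|_{[t,t+Nh]}+e^{-\rho Lt}\big),
\]
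where $C_1$ does not depend on $\delta$. Put $t_1=2(C_1+2)L^{q-1}/\rho$ and let $t\in[t_1,t_1+h]$. The second term contributes at most $e^{-2L^q}$. So does the first, by \eqref{cont} with suitable $A_1,A_2$. By periodicity,
\begin{equation}\label{coef}
\sup_{t\in\mathbb R}|c_\alpha(t)|\le e^{-L^q}\qquad\text{for }|\alpha|\le c_1L.
\end{equation}

\emph{Step 3: conclusion.} On a fixed real neighborhood of $\Gamma$ the decaying coordinates have modulus at most one, and $|\Phi_1|=1$ in case (C). There
\[
|G|\le Ne^{-L^q}+\sum_{|\alpha|>c_1L}2^{-|\alpha|}\le e^{-cL},
\]
and (F2) gives $\|G\|_E\le e^{-cR}$.

By the chain rule, $\partial^rG$ on $\Gamma$ is a linear combination, with bounded weights, of the $c_\alpha$ with $|\alpha|\le|r|$ and their derivatives of order at most $|r|$. These are all at most $e^{-cL^q}$ by \eqref{coef}, (F2) and Cauchy's estimates.
\end{proof}

We now prepare for the lower bound. From here on $\alpha$ ranges over $\mathbb N^q$ in case (S) and over $\mathbb Z\times\mathbb N^{q-1}$ in case (C). We call the numbers $\mu_\alpha=\alpha\cdot\lambda$ \emph{exponents}. They are distinct by (A1) and have nonnegative real parts. The set of exponents is invariant under conjugation because the equation is real. Also $|\mu_\alpha|\asymp|\alpha|$: the real part controls the decaying indices, and in case (C) the imaginary part then controls $\alpha_1$.

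\begin{lemma}\label{key}
Assume (A1). There are $c_2,C_2>0$, depending only on $\lambda$, with the following property. Fix $A\ge2$, let $\Lambda$ be large and let $1\le T\le\Lambda^{1-1/q}$. Then there are integers $L\asymp R(\Lambda,T)$ and $K\ge\Lambda/T$, and a set $\mathcal M\ni0$ of exponents of modulus at most $C_2K$ with at least $ATK/2+1$ elements, such that every $\mu\in\mathcal M$ satisfies
\begin{equation}\label{pot}
S(\mu):=\sum_{\nu\in\mathcal M\setminus\{0,\mu\}}\log|1-\mu/\nu|\ \ge\ c_2A|\mu|+c_2L^q\log^+(|\mu|/L)-CL^q.
\end{equation}
The constant $C$ and those in $L\asymp R$ may depend on $A$.
\end{lemma}

\begin{proof}
The set $\mathcal M$ will consist of all small exponents together with two thin arms along the rays of arguments $\pm\phi$. Since $S$ is unchanged by scaling all exponents, we may assume $\lambda_1=e^{i\phi}$. Let $\eta\in(0,1)$ be a small constant, to be chosen depending only on $\lambda$. The constants in Steps 1--3 do not depend on $\eta$ or $A$.

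\emph{Step 1: the density of the arms.} Put
\[
L=\lceil(2A/\eta)^{1/(q-1)}R\rceil,\qquad K=\max\{2L,\lceil\Lambda/T\rceil\}.
\]
In case (S) let $b=a/(1+a)=\pi/(2\pi-2\phi)\in[1/2,1)$. For $0<y\le K$ define
\[
m(y)=\begin{cases}AT(K/y)^{1-b}&\text{in case (S)},\\ A\{T+\log(K/y)\}&\text{in case (C)}.\end{cases}
\]
This function is decreasing and at least $AT$. Since $TR\le\Lambda$, we have $K/L\le2\Lambda/(TR)$. In case (S), $T\{\Lambda/(TR)\}^{1-b}=(T^a\Lambda/R)^{1/(1+a)}=R^{q-1}$. In case (C), $T+\log\Lambda\le2R^{q-1}$. Hence in both cases
\begin{equation}\label{m1}
m(L)\le2AR^{q-1}\le\eta L^{q-1},\qquad m(y)\le2m(L)(L/y)^{1/2}\ \ (y\le L),\qquad\log K\le CL^{q-1}.
\end{equation}

Let $\ell(s)=\log|1-s|+\log|1-se^{2i\phi}|$ for $s\geq0$. The density has been chosen so that
\begin{equation}\label{m2}
\int_0^K\ell(x/y)\,m(y)\,dy\ge cAx\qquad\text{for }0<x\le K.
\end{equation}
To prove this in case (S), we use the formula
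\[
\int_0^\infty\log|1+u/y|\,y^{b-1}dy=\frac{\pi\re(u^b)}{b\sin\pi b},\qquad|\arg u|\le\pi,
\]
with $u=xe^{i\pi}$ and $u=xe^{i(2\phi-\pi)}$. Since
\[
\cos\pi b+\cos\{b(\pi-2\phi)\}=2\cos\{b(\pi-\phi)\}\cos b\phi=0,
\]
we get $\int_0^\infty\ell(x/y)y^{b-1}dy=0$. For $0\le s<1$ we have $\log(1-s)\le-s-s^2/2$ and $\log|1-se^{2i\phi}|\le-s\cos2\phi+s^2/2$, so $\ell(s)\le-2s\cos^2\phi$. The integral in \eqref{m2} therefore equals
\[
-ATK^{1-b}\int_K^\infty\ell(x/y)y^{b-1}dy\ \ge\ \frac{2\cos^2\phi}{1-b}\,ATx.
\]

In case (C), $\ell(s)=\log|1-s^2|$ and $\int_0^u\ell(x/y)dy=u\psi(x/u)$, where
\[
\psi(s)=(1+s)\log(1+s)+(1-s)\log|1-s|.
\]
This function is increasing, with $\psi(0)=0$ and $\psi(1)=2\log2$. Writing $\log(K/y)=\int_y^Kdu/u$, we find that the integral in \eqref{m2} equals
\[
ATK\psi(x/K)+A\int_0^K\psi(x/u)\,du\ge(2\log2)Ax.
\]

\emph{Step 2: the set $\mathcal M$.} Let the core $\mathcal M_0$ consist of all exponents of modulus at most $L/2$. It has between $c_0L^q$ and $CL^q$ nonzero elements. For integers $L<j\le K$ put
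\[
m_j=\Big\lfloor\int_L^jm\Big\rfloor-\Big\lfloor\int_L^{j-1}m\Big\rfloor\le2m(j-1).
\]
By \eqref{m1}, and since $\cos\phi=0$ in case (C),
\begin{equation}\label{m3}
m_j\le2\eta L^{q-1},\qquad\cos\phi\sum_jm_j/j\le CL^{q-1}.
\end{equation}
At level $j$, the arm $\mathcal M_1$ contains the exponents $\mu_{(j,\beta)}$ for $m_j$ distinct vectors $\beta\in\mathbb N^{q-1}$ with coordinates at most $m_j^{1/(q-1)}$. Let $\mathcal M=\mathcal M_0\cup\mathcal M_1\cup\overline{\mathcal M_1}$.

Put $\epsilon=1/4$ if $\phi=0$, and $\epsilon=(\sin\phi)/4$ otherwise. For small $\eta$ and large $L$, every $\nu\in\mathcal M_1$ at level $j$ satisfies
\begin{equation}\label{disp}
|\nu-y\lambda_1|\le\epsilon L\qquad\text{for all }y\in[j-1,j].
\end{equation}
Thus the arms are disjoint from the core, and from each other if $\phi>0$. If $\phi=0$, all exponents are real and the two arms coincide. In that case we omit below all terms containing $\bar\nu$, together with the second term of $\ell$. This only halves $\ell$, so \eqref{m2} remains valid.

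All elements of $\mathcal M$ have modulus at most $2K$. Since $\int_L^Km\ge ATK/2$, the set has the stated cardinality.

\emph{Step 3: points in the arms.} By symmetry it is enough to consider $\mu\in\mathcal M_1$. Let its level be $x$. Each nonzero $\nu\in\mathcal M_0$ has $|1-\mu/\nu|\ge x/(2L)$, so the core contributes at least
\begin{equation}\label{core}
c_0L^q\log(x/L)-CL^q
\end{equation}
to $S(\mu)$.

For $\nu\in\mathcal M_1$ at level $j$, we compare the pair $\log|1-\mu/\nu|+\log|1-\mu/\bar\nu|$ with
\[
\ell_j=\max_{y\in[j-1,j]}\ell(x/y).
\]
Let $y$ be a maximizer. If $\nu=\mu$, the first term of the pair is absent. This causes no loss, because then $\log|1-x/y|\le0$.

Suppose first that $j>2x$. By \eqref{disp}, the ratios $\mu/\nu$ and $\mu/\bar\nu$ have modulus at most $10x/(7y)\le5/7$. They differ from $x/y$ and $e^{2i\phi}x/y$ respectively by $O(L/j)$. The function $\log(1-u)+u$ has derivative $O(|u|)$ on $|u|\le5/7$, so the nonlinear parts of the logarithms differ by $O(Lx/j^2)$. For the linear parts,
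\[
\re(\mu/\nu+\mu/\bar\nu)=2\re\mu\,\re(1/\nu)=2x\cos^2\phi/y+O\big(L\cos\phi/j+Lx/j^2\big).
\]
By \eqref{m3}, the total loss over these levels is at most $CL^q$.

Now suppose that $j\le2x$. Using \eqref{disp} and $|x\lambda_1-y\bar\lambda_1|\ge(x+y)\sin\phi$, we obtain
\begin{gather*}
\log|\nu|\le\log y+CL/j,\qquad\log|\mu-\bar\nu|\ge\log|x\lambda_1-y\bar\lambda_1|-CL/x,\\
\log|\mu-\nu|\ge\log|x-y|-CL/|x-j|\qquad\text{if }|x-j|>L.
\end{gather*}
By \eqref{m3}, these losses add up to at most $C\eta L^q\{1+\log(x/L)\}$. If $|x-j|\le L$ and $\nu\ne\mu$, we use instead
\[
\log|\mu-\nu|\ge\log|x-y|-\log^+(2L/|\mu-\nu|).
\]
The differences $\mu-\nu$ occurring here are of the form $k\cdot\lambda$ with distinct nonzero $k$ and $|k|\le CL$. By Lemma \ref{small}, their total loss is at most $CL^q$. Altogether the arms contribute at least
\begin{equation}\label{arms}
\sum_jm_j\ell_j-CL^q-C\eta L^q\log(x/L).
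\end{equation}

It remains to compare this sum with the integral in \eqref{m2}. We have $|\ell_j|\le C\log K$, where the lower bound on $\ell_j$ comes from taking $y=j-1/2$. Since $e^{2\ell}$ is a polynomial of degree at most four, the sequence $(\ell_j)$ has a bounded number of monotone runs. Its total variation is thus $O(\log K)$. The partial sums of $m_j-\int_{j-1}^jm$ are bounded by one, so summation by parts gives
\[
\sum_jm_j\ell_j\ge\int_L^K\ell(x/y)m(y)\,dy-C\log K.
\]
By \eqref{m1},
\[
\int_0^L\ell(x/y)m(y)\,dy\le2\int_0^L\log(1+x/y)\,m(y)\,dy\le C\eta L^q\{1+\log(x/L)\}.
\]
Combining these bounds with \eqref{m2}, \eqref{core} and \eqref{arms} yields
\[
S(\mu)\ge cAx+(c_0-C\eta)L^q\log(x/L)-CL^q.
\]
Choose $\eta$ so that $C\eta\le c_0/2$. Since $3x/4\le|\mu|\le5x/4$, this proves \eqref{pot} on the arms.

\emph{Step 4: points in the core.} Let $\mu\in\mathcal M_0$. The other points of the core contribute at least $-CL^q$ by Lemma \ref{small}. For $\nu\in\mathcal M_1$ at level $j$ we have $|\mu/\nu|\le2/3$, and hence
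\[
\log|1-\mu/\nu|+\log|1-\mu/\bar\nu|\ge-2\re\mu\,\re(1/\nu)-CL^2/j^2\ge-C\big(L\cos\phi/j+L^2/j^2\big).
\]
By \eqref{m3}, $S(\mu)\ge-CL^q$. As $|\mu|\le L/2$, this implies \eqref{pot} with a constant depending on $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(ii)]
By (A3) and the identity theorem, the differentiated form of \eqref{lin} holds on all of $U$. By (A2) we may therefore normalize $\Phi$ so that $\Phi^\alpha(z_0(t))=e^{-\mu_\alpha t}$ for all $t\ge0$. Also $\|\Phi^\alpha\|_U\le e^{C_0|\alpha|}$ for some $C_0$.

We may ignore the requirement that $G$ be real at real points. Indeed, with $G^*(z)=\overline{G(\bar z)}$, one of $(G+G^*)/2$ and $(G-G^*)/(2i)$ retains half of the quantity to be bounded below.

First let $T\le\Lambda^{1-1/q}$. Choose $A$ so large that $A\geq2e^2C_2$ and $c_2A|\mu_\alpha|\ge(C_0+1)|\alpha|$ for all $\alpha$. Take $\mathcal M$ from Lemma \ref{key}, with $N+1$ elements, and define
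\[
W(u)=\prod_{\nu\in\mathcal M}(u-\nu),\qquad d_\alpha=\frac{W'(0)}{W'(\mu_\alpha)},\qquad G_1=\sum_{\mu_\alpha\in\mathcal M}d_\alpha\Phi^\alpha.
\]
Then $d_0=1$ and $|d_\alpha|=e^{-S(\mu_\alpha)}$. Since $N\ge ATK/2\ge\Lambda$, fact (F3) gives, for $0\le t\le T$,
\[
|G_1(z_0(t))|\le\frac{(C_2KT)^N}{N!}\le\Big(\frac{eC_2KT}{N}\Big)^N\le e^{-N}\le e^{-\Lambda}.
\]

Let $J=\max_\alpha|d_\alpha|e^{(C_0+1)|\alpha|}\ge1$. By \eqref{pot},
\[
|d_\alpha|e^{(C_0+1)|\alpha|}\le\exp\big\{CL^q-c_2L^q\log^+(|\mu_\alpha|/L)\big\}.
\]
Hence $J\le e^{CL^q}$, and because $J\geq1$, the maximum is attained at an index $\alpha^*$ with $|\alpha^*|\le CL$. Put $G=G_1/(C_3J)$, where $C_3=\sum_{k\in\mathbb Z^q}e^{-|k|}$. Then $\|G\|_U\le1$ and $|G\circ z_0|\le e^{-\Lambda}$ on $[0,T]$.

The coefficient of $\Phi^{\alpha^*}$ in $G$ has modulus at least $e^{-CL}$. Let $\mathbb T\subset U$ be a fixed torus near $\Gamma$ on which the decaying coordinates have a small constant modulus, and $|\Phi_1|=1$ in case (C). Cauchy's formula gives $\|G\|_{\mathbb T}\ge e^{-CL}$, and (F2) gives $\|G\|_E\ge e^{-CR}$.

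The constant coefficient of $G$ is $1/(C_3J)\geq e^{-CL^q}$. It is the value of $G$ at $\Gamma$ in case (S), and its time average over $\Gamma$ in case (C). So $|G(z^*)|\ge e^{-CR^q}$ for some $z^*\in\Gamma$. For a small constant $c$, the function $c(z-z^*)^rG(z)$ obeys the same upper bounds as $G$. Its derivative $\partial^r$ at $z^*$ is $c\,r!\,G(z^*)$, which proves the second bound.

Finally let $T>T^*=\Lambda^{1-1/q}$, so that $R=R(\Lambda,T^*)=\Lambda^{1/q}$. Multiply the function $G$ constructed for $T^*$ by $(\Phi_q/\|\Phi_q\|_U)^l$, where $l=\lceil R/\re\lambda_q\rceil$. This factor is bounded by one on $U$ and by $e^{-\Lambda}$ along $z_0(t)$ for $t\ge T^*$. On $\mathbb T$ its modulus is at least $e^{-CR}$. The first bound follows as before. For the second bound, use $c(z-z^*)^re^{-\Lambda}$ with any $z^*\in\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By Cauchy's estimates, the functions in $\mathcal H$ are uniformly Lipschitz near $D$. So $f_\theta$ and its first $q+1$ derivatives are bounded on $[0,T]$, uniformly over $\Theta_n$ and $n$.

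Let the data come from any $\theta^*\in\Theta_n$. Put $u=f_\theta-f_{\theta^*}$, $d^2(\theta)=T^{-1}\int_0^Tu^2$ and $v_n=n^{-1}\sum\varepsilon_i^2$. Writing $u(X_i)=u(0)+\int_0^Tu'(s)1\{X_i>s\}ds$, we obtain
\[
\sup_\theta\Big|\frac1n\sum_i\varepsilon_iu(X_i)\Big|\le C\Big|\frac1n\sum_i\varepsilon_i\Big|+C\int_0^T\Big|\frac1n\sum_i\varepsilon_i1\{X_i>s\}\Big|\,ds.
\]
The right side has mean at most $CTn^{-1/2}$. The same device applied to $u^2$ bounds the mean of $\sup_\theta|n^{-1}\sum u^2(X_i)-d^2(\theta)|$ by $CTn^{-1/2}$. The numerical error changes $Q_n$ by at most $Cn^{-1/2}(1+n^{-1}\sum|\varepsilon_i|)$. Hence, with probability tending to one uniformly in $\theta^*$,
\begin{equation}\label{event}
\sup_{\theta\in\Theta_n}|Q_n(\theta)-v_n-d^2(\theta)|\le n^{-1/3}\quad\text{and}\quad v_n\le2\sigma_0^2.
\end{equation}
On this event $Q_n(\theta^*)\le\inf Q_n+2n^{-1/3}$, which proves the coverage statement. Moreover, every $\theta$ that satisfies the inequality defining $\mathcal C_n$ has $d^2(\theta)\le4n^{-1/3}$.

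Now take $\theta^*=\theta_0$. Since $T\le\log n$, Gronwall's inequality gives a constant $C_4$ such that the set in \eqref{prior} with $\epsilon=n^{-C_4}$ is contained in $\{\theta\in\Theta_n:d^2(\theta)\le1/n\}$. Its prior mass is at least $e^{-\sqrt n}$ for large $n$. By \eqref{post}, on the event \eqref{event},
\[
\Pi_n\big(d^2(\theta)>5n^{-1/3}\big)\le e^{\sqrt n}\left(\frac{2b_0/n+v_n+2n^{-1/3}}{2b_0/n+v_n+4n^{-1/3}}\right)^{n/2}\le e^{\sqrt n-cn^{2/3}}\to0.
\]

It remains to show that $d^2(\theta)\le5n^{-1/3}$ implies $H\in\mathcal B_n$. On each unit subinterval of $[0,T]$ we have $\int u^2\le5n^{-1/3}\log n$, and $u$ is bounded in $C^{q+1}$. The Gagliardo--Nirenberg inequality then gives $\max_{j\le q}\|u^{(j)}\|_{[0,T]}\le n^{-c}$. Therefore
\[
|(H-H_0)(z_0(t))|\le|H(z_0(t))-H(z_\theta(t))|+|u^{(q)}(t)|\le Cn^{-c},\qquad0\le t\le T.
\]
Thus $(H-H_0)/(2M)\in\mathcal G(c\log n,T)$ for a smaller $c$. Since $R(c\log n,T)\asymp R_n\to\infty$, Theorem \ref{t1}(i) completes the proof.
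\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $\Lambda=C_5\log n$, so that $R(\Lambda,T)\asymp R_n$. Choose $G\in\mathcal G(\Lambda,T)$ for which $\|G\|_*$ is at least half the supremum in Theorem \ref{t1}(ii). Put $H_n=H_0+e^{-R_n}G$. Then $\|H_n-H_0\|_U\to0$, so $H_n\in\mathcal H$ for large $n$. Also $\|H_n-H_0\|_*\ge2\Delta_n$ if the constant in $\Delta_n$ is large enough.

For $t\le T$ and $z$ near $z_0(t)$,
\[
|H_n(z)-H_0(z_0(t))|\le C\|z-z_0(t)\|+e^{-\Lambda}.
\]
By Gronwall's inequality, $\|z_{\theta_n}(t)-z_0(t)\|\le Ce^{CT-\Lambda}\le1/n$ on $[0,T]$ if $C_5$ is large. Hence $\theta_n\in\Theta_n$, and the Kullback--Leibler divergence between $P_{\theta_n}$ and $P_{\theta_0}$ is at most $1/(2n\sigma_0^2)$. Pinsker's inequality gives convergence in total variation.

The events $\{\|\hat H_n-H_0\|_*<\Delta_n\}$ and $\{\|\hat H_n-H_n\|_*<\Delta_n\}$ are disjoint, which gives the bound for estimators. A confidence set with the stated coverage contains both $H_0$ and $H_n$ with $P_{\theta_0}$-probability at least $1-2\gamma-o(1)$, which gives the bound on its diameter.
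\end{proof}

\end{document}
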